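# Coverage lower bounds for policy gradient primal-dual mirror descent in constrained MDPs

Claude

*Autonomous unpublished manuscript*

***Abstract*— The known guarantee for policy gradient primal-dual mirror descent with a constant policy stepsize and on-policy linear critics requires the initial distribution to cover every policy. We ask whether covering an optimal policy is enough. For every separable Bregman distance and every constant stepsize, we construct long-horizon instances in which the optimal policy is perfectly covered, all value functions are linear, and the critic error is exponentially small in the horizon. Nevertheless, every iterate loses at least two thirds of the optimal value and violates the constraint. For non-steep distances, such as the Euclidean one, five states and exact least squares suffice. For steep distances, we show that the error floor does vanish with the critic error. For the Kullback–Leibler distance, we prove an upper bound that matches the lower bound up to a constant in the exponent. Its leading term for small critic error improves the known floor by one power of the horizon.**

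## I. Introduction

In constrained Markov decision processes (MDPs) with large state spaces, a critic is typically accurate only where the current policy goes. Convergence guarantees therefore need a coverage condition. Ding and Jovanović [1] analyze a primal-dual method with a general Bregman distance and a policy stepsize $\alpha$ that does not shrink with the number of iterations $T$. For effective horizon $H$, Slater margin $\xi$, and mean-square critic error $\epsilon$, their Theorem 7 bounds the average optimality gap and constraint violation by $O(1/\sqrt T)$ plus the respective floors

$$O\big(H^{7/2}\sqrt{\kappa|A|\epsilon}/\xi\big)\quad\text{and}\quad O\big(H^{5/2}\sqrt{\kappa|A|\epsilon}\big).\tag{1}$$

Here $\kappa$ is the distribution mismatch coefficient, maximized over *all* policies. It is finite only if every reachable state has initial mass. Methods with vanishing stepsizes need only the coefficient $\kappa^\star$ of an optimal policy [2]–[4]. We determine how far (1) can be improved in this direction.

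**Our contribution:** We prove the following for separable Bregman distances and constant $\alpha$.

- For no such distance can $\kappa$ be replaced by $\kappa^\star$ in (1), even at the cost of polynomial factors and a smaller power of $\epsilon$.
- The floors vanish with $\epsilon$ under finite $\kappa^\star$ if and only if the distance is steep. This separates the two main special cases in [1]: on one instance with exact regression, the natural method converges on average and the projected method cycles through bad policies forever.
- For the Kullback–Leibler (KL) distance, the floors obey (1) with $\kappa^\star$ in place of $\kappa$ and one power of $H$ removed, plus a term linear in $\epsilon$ and exponential in $\alpha$. The exponential is necessary, and the two leading terms cannot both be improved.

**Related work:** Optimal-policy coverage suffices for conservative policy iteration [2] and for natural policy gradient with stepsize of order $1/\sqrt T$ [3], [4]. Related guarantees use forced exploration [5] or entropy regularization [6]. The analyses of constant or increasing stepsizes in [7], [8] also assume concentrability of the iterates' visitation distributions. Scherrer [9] separates the coverage coefficients that appear in upper bounds for policy iteration schemes, whereas we show that an algorithm actually fails under the weaker condition. Oscillation of approximate policy iteration is classical [10]. The on-policy examples in [11] use greedy updates and features that cannot represent the values. Ours have realizable values and apply to every separable distance. Our upper bounds follow the outline of [1], [12], with a new policy improvement lemma.

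**Paper organization:** Section II fixes the setting. Section III recalls the method and gives the lower bounds, Section IV gives the upper bounds, and Section V concludes. Proofs are in the Appendix.

## II. Preliminaries

Consider a constrained MDP $(S,A,P,r,g,b,\gamma,\rho)$ with countable $S$, finite $A$, and $r,g\in[0,1]$. Let $H=1/(1-\gamma)$ and $b\in(0,H]$. For $\diamond\in\{r,g\}$, the discounted value functions $V_\diamond^\pi$ and $Q_\diamond^\pi$ lie in $[0,H]$. Let $\pi^\star$ maximize $V_r^\pi(\rho)$ subject to $V_g^\pi(\rho)\ge b$.

Write $d_\mu^\pi$ for the normalized discounted visitation distribution from $\mu$, and $d^\star=d_\rho^{\pi^\star}$. With $0/0=0$, set

$$\kappa=\sup_\pi\|d_\rho^\pi/\rho\|_\infty,\qquad \kappa^\star=\|d^\star/\rho\|_\infty .$$

Our three assumptions are those of [1].

*Assumption 1 (Strict Feasibility):* Some policy has $V_g^\pi(\rho)\ge b+\xi$, where $\xi>0$.

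*Assumption 2 (Linear Values):* For all $\pi$, the functions $Q_r^\pi,Q_g^\pi,V_g^\pi$ are linear in known $d$-dimensional features of norm at most $1$, with weights of norm at most $W$.

*Lemma 1 (Duality [1, Lemma 1]):* Under Assumption 1, there is $\lambda^\star\in[0,H/\xi]$ such that $V_r^\pi(\rho)+\lambda^\star(V_g^\pi(\rho)-b)\le V_r^\star(\rho)$ for all $\pi$.

Set $\bar\lambda=2H/\xi$ and $B=(1+\bar\lambda)H\le 3H^2/\xi$.

## III. Method and Lower Bounds

### A. Primal-Dual Mirror Descent

The method [1, Algorithm 2] starts from the uniform policy $\pi^0$ and $\lambda^0=0$. A superscript $t$ refers to $\pi^t$. At iteration $t$ it obtains linear critics $\hat Q_r^t,\hat Q_g^t,\hat V_g^t$ with weights of norm at most $W$. With $\hat Q_L^t=\hat Q_r^t+\lambda^t\hat Q_g^t$, it sets

$$\pi^{t+1}(\cdot|s)=\arg\max_{p\in\Delta_A}\ \alpha\langle\hat Q_L^t(s,\cdot),p\rangle-D(p,\pi^t(\cdot|s)),\tag{2}$$

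$$\lambda^{t+1}=\mathcal P_{[0,\bar\lambda]}\big(\lambda^t-\eta(\hat V_g^t(\rho)-b)\big).\tag{3}$$

The regression distribution is $\nu^t=d_\rho^t\circ\mathrm{Unif}_A$.

*Assumption 3 (Statistical Error):* For all $t$ and $\diamond\in\{r,g\}$, the losses $\mathbb E_{\nu^t}[(\hat Q_\diamond^t-Q_\diamond^t)^2]$ and $\mathbb E_\rho[(\hat V_g^t-V_g^t)^2]$ have expectation at most $\epsilon$.

A *rollout* draws $(s,a)\sim\nu^t$, then follows $\pi^t$, and sums rewards and utilities over an independent geometric number of steps with mean $H$. This gives the unbiased targets intended in [1]. We measure

$$\mathrm{Gap}_T=\frac1T\sum_{t<T}\big(V_r^\star(\rho)-V_r^t(\rho)\big),\qquad \mathrm{Vio}_T=\Big[b-\frac1T\sum_{t<T}V_g^t(\rho)\Big]_+ .$$

The *floors* are the upper limits of their expectations as $T\to\infty$, with $\eta=1/(2H\sqrt T)$ as in [1].

Throughout, $D$ is *separable*: it is generated by $\sum_a\psi(p_a)$, where $\psi$ is strictly convex and continuously differentiable on $(0,1]$ and is extended to $0$ by its possibly infinite limit. Following [13], call $D$ *steep* if $\psi'(0+)=-\infty$. The KL and log-barrier distances are steep, and the Euclidean distance is not.

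*Lemma 2 (Optimality Conditions):* (i) If $D$ is steep, all iterates have full support. With $z^t=\sum_{j<t}\alpha\hat Q_L^j$,

$$\psi'(\pi^t(a|s))-\psi'(\pi^t(a'|s))=z^t(s,a)-z^t(s,a').$$

(ii) Otherwise, let $L_0=\psi'(1)-\psi'(0+)$. If $\alpha(\hat Q_L^t(s,a)-\hat Q_L^t(s,a'))>2L_0$, then $\pi^{t+1}(a'|s)=0$.

Both parts follow by differentiating the objective in (2) along a transfer of mass from $a'$ to $a$.

### B. Lower Bounds

A *test instance* has actions $\{0,1,2\}$, $r=g$, $b=H/2$, and a single initial state $o$. At $o$, action $0$ is a self-loop with reward $1$, and the other actions have reward $0$. The optimal policy stays at $o$, so

$$V_r^\star(\rho)=H,\qquad \kappa^\star=1,\qquad \xi=H/2,\qquad B=5H.$$

A run *fails* if $V_r^t(\rho)\le H/3$ for every $t$. Then $\mathrm{Gap}_T\ge 2H/3$ and $\mathrm{Vio}_T\ge H/6$, and selecting or mixing iterates cannot help.

Theorems 3–5 hold for every $\eta>0$. They also hold if $\alpha$ is replaced by a nondecreasing sequence with $\alpha_0=\alpha$. Their instances have $\kappa=\infty$, so they do not contradict (1). See Appendices A–C for proofs.

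*Theorem 3 (Failure with Zero Error):* Let $D$ be non-steep, $\alpha>0$, and $H\ge\max\{600,200L_0/\alpha\}$. There is a five-state test instance that satisfies Assumption 2 with $d=18$ and $W=11H$ and has the following properties.

(a) If the critics are the minimum-norm minimizers of the population losses, then $\epsilon=0$ and the run fails.

(b) Let $\delta\in(0,1)$. Suppose the $Q$-critics are fitted by minimum-norm least squares to $K\ge C_0H\log(2T/\delta)$ rollouts per iteration, where $C_0$ is an absolute constant. With probability at least $1-\delta$, $V_r^t(\rho)\le H/3$ for all $t\le T$.

In this example the policy repeatedly moves to a state that is absent from the regression data. A steep distance never abandons an action, so every reachable state stays in the support of the data. However, a long chain of moderate changes can still turn an exponentially unlikely state into a typical one.

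*Theorem 4 (Failure for Every Steep Distance):* Let $D$ be steep, $L=\psi'(1)-\psi'(1/6)$, and $H\ge600$. Suppose

$$n:=\big\lfloor\min\{\alpha H/(40L),\,H/4\}\big\rfloor\ge6 .$$

There is a test instance that satisfies Assumption 2 with $d,W\le H^2$, and there are critics that satisfy Assumption 3 with $\epsilon=2H^2e^{-n/18}$, for which the run fails.

For the KL distance, the exponent keeps growing with $\alpha$.

*Theorem 5 (Failure for KL):* Let $D$ be the KL distance, $H\ge600$, and $\alpha H\ge240$. On the instance of Theorem 3, the run fails for some critics that satisfy Assumption 3 with $\epsilon=3H^2e^{-\alpha H/60}$.

The critics in Theorems 4 and 5 are worst cases permitted by Assumption 3. We do not claim that least squares produces them. Letting $H\to\infty$ in Theorems 3 and 4 gives the following consequence, which includes the choice $\alpha=\log|A|$ of [1].

*Corollary 6 (No Polynomial Bound):* Fix a separable $D$ and $\alpha>0$. There is no $q>0$ for which Assumptions 1–3 imply that either floor is at most $\mathrm{poly}(H,\kappa^\star,|A|,d,W,1/\xi)\,\epsilon^q$.

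## IV. Matching Upper Bounds

The usual improvement argument evaluates the critic error under the *next* policy, which is why it needs more than optimal-policy coverage. Lemma 7 uses only the current policy. Its proof, in Appendix D, stops a trajectory once its likelihood ratio becomes large. The improvement accumulated up to that time pays for any later loss.

*Lemma 7 (Robust Improvement):* Consider an MDP whose values lie in $[0,B]$. Let $\pi$ have full support, let $\hat Q$ be bounded, and let $\pi'\propto\pi e^{\alpha\hat Q}$. Define

$$I(s)=\langle\hat Q(s,\cdot),(\pi'-\pi)(\cdot|s)\rangle,\qquad \zeta(s)=\max_a|\hat Q(s,a)-Q^\pi(s,a)|.$$

For every distribution $\mu$,

$$\mathbb E_\mu[I]\le4\big(V^{\pi'}(\mu)-V^\pi(\mu)\big)+2\alpha He^{1+4\alpha B}\,\mathbb E_{d_\mu^\pi}[\zeta^2].$$

Appendix E derives the next two theorems.

*Theorem 8 (KL Distance):* Let Assumptions 1–3 hold with $\epsilon\le1$ and $\kappa^\star<\infty$. Let $D$ be the KL distance, $\alpha>0$, and $\eta=1/(2H\sqrt T)$. Set $\mathcal E=B\sqrt{\kappa^\star|A|H\epsilon}$ and

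$$R=\frac{H\log|A|}{\alpha T}+\frac{9H^2}{\sqrt T}+3\mathcal E+\frac{6\alpha e^{4\alpha B}}{H}\,\mathcal E^2 .$$

Then

$$\mathbb E[\mathrm{Gap}_T]\le R,\qquad \mathbb E[\mathrm{Vio}_T]\le\frac{\xi R}{H}+\frac{4H^2}{\xi\sqrt T}.\tag{4}$$

*Theorem 9 (Steep Distances):* Fix a steep $D$ and finite values of $\alpha,H,\xi,|A|,W,\kappa^\star$. Under Assumptions 1–3, both floors are bounded above by a function of $\epsilon$ that tends to $0$ as $\epsilon\to0$, uniformly over instances and critics.

Theorems 3 and 9 give the steepness dichotomy. Theorems 5 and 8 locate the critical KL stepsize up to a constant. Specifically, on test instances with $H\ge600$ and $0<\epsilon\le H^{-2}$:

- if $\alpha\le\log(1/\epsilon)/(42H)$, both floors are $O(H^{3/2}\sqrt\epsilon)$;
- if $\alpha\ge180\log(1/\epsilon)/H$, the run can fail.

For fixed $\alpha$ and $\epsilon\to0$, the floors in Theorem 8 are $O(H^{5/2}\sqrt{\kappa^\star|A|\epsilon}/\xi)$ and $O(H^{3/2}\sqrt{\kappa^\star|A|\epsilon})$. No distance or stepsize improves both, even under all-policy coverage; see Appendix F.

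*Proposition 10 (Sharp Leading Term):* Let $|A|\ge3$, $H\ge12$, and $0<\xi\le H/4$. Let $\ell\in[0,H/2]$ be an integer. For all sufficiently small $\epsilon$, there are an instance with $\kappa\le2^{\ell+3}$ and critics, satisfying Assumptions 1–3, such that for all $D,\alpha,\eta,T$,

$$\frac{4\xi}{H}\mathrm{Gap}_T+\mathrm{Vio}_T\ge\frac1{60}H^{3/2}\sqrt{2^\ell|A|\epsilon}.$$

## V. Conclusion

With a constant policy stepsize, optimal-policy coverage gives no polynomial error bound for any separable Bregman distance. Non-steep distances can fail with exact regression. Steep distances tolerate some critic error, but in the worst case only an amount exponentially small in the horizon. It remains open to find the critical stepsize of the projected method and to treat non-separable distances.

## Appendix

The instances in Appendices A–C have absorbing states $\top$ and $\bot$ with per-step rewards $1$ and $0$. A transition *pays* $x$ if it leads to $\top$ with probability $x$ and to $\bot$ otherwise. Unspecified rewards are zero.

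In these instances the reward and utility critics coincide, so we drop subscripts. Update (2) then uses $\hat Q^t$ with effective stepsize $\beta_t=\alpha_t(1+\lambda^t)\ge\alpha$, and $z^t=\sum_{j<t}\beta_j\hat Q^j$. In Appendices B and C we take $\hat V_g^t$ to be exact. If $V^j(o)\le H/3<b$ for all $j<t$, then (3) gives

$$\alpha=\beta_0\le\beta_1\le\dots\le\beta_t.\tag{5}$$

### A. Proof of Theorem 3

**Instance.** The states are $o,u_1,u_2,\top,\bot$. At $o$, action $i\in\{1,2\}$ leads to $u_i$. At $u_1$, action $1$ pays $2/8$ and the others pay $1/8$. At $u_2$, action $2$ pays $3/8$ and the others pay $0$. Put $v=\gamma H/8$.

Take 18 orthonormal vectors $e_{s,a}$ and $e_a$. Let

$$\phi(u_i,a)=(e_{u_i,a}+e_a)/\sqrt2,$$

and let $\phi(s,a)=e_{s,a}$ at the other states. The Gram matrix has smallest eigenvalue $1/2$. Hence any table on a subset of the 15 pairs with entries bounded by $2H$ is interpolated with norm at most $\sqrt{120}\,H<W$. Use indicator features for $V_g$. Assumption 2 follows.

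Least squares interpolates the mean targets on the observed pairs. If $u_i$ is observed and $u_{3-i}$ is not, the observed features are orthonormal. The minimum-norm solution then satisfies

$$\hat Q(u_{3-i},a)=\hat Q(u_i,a)/2.\tag{6}$$

**Dynamics.** Suppose that at each iteration every pair in the support of $\nu^t$ is observed and fitted within $H/400$. We claim that the actions at $(o,u_1,u_2)$ evolve as follows.

| $\pi^t$ | $Q^t(o,1)$ | $Q^t(o,2)$ | $\pi^{t+1}$ |
|---|---|---|---|
| uniform | $4\gamma v/3$ | $\gamma v$ | $(1,1,2)$ |
| $(1,1,2)$ | $2\gamma v$ | $3\gamma v$ | $(2,1,1)$ |
| $(2,1,1)$ | $2\gamma v$ | $0$ | $(1,2,2)$ |
| $(1,2,2)$ | $\gamma v$ | $3\gamma v$ | $(2,1,1)$ |

In the first row, $V^0(o)=(1+Q^0(o,1)+Q^0(o,2))/(3-\gamma)\le H/3$, so

$$Q^0(o,0)\le\tfrac32+\tfrac12\big(Q^0(o,1)+Q^0(o,2)\big).\tag{7}$$

Thus action $1$ leads both other actions at $o$ by at least $\gamma v/6-3/2\ge H/60$.

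In the other rows, $V^t(o)\le H/4$ is the smaller of the two listed values, and $Q^t(o,0)\le1+V^t(o)$. The best action at $o$ therefore leads by at least $\gamma v-1$.

At a visited $u_i$, action $i$ leads by at least $v$. By (6), an unvisited $u_{3-i}$ inherits this preference with half the estimated margin. After the fitting errors, all these margins exceed $H/100\ge2L_0/\alpha$. Lemma 2(ii) makes each update greedy, which proves the table. Population regression is exact on the support of $\nu^t$, so (a) follows.

**Sampling.** For each policy in the table, every pair in the support of $\nu^t$ has mass at least $1/(10H)$. By Chernoff's bound, it is sampled at least $K/(20H)$ times, except with probability $e^{-K/(80H)}$. Each target is unbiased and is bounded by a geometric variable of mean $H$. By Bernstein's inequality, the sample mean is then within $H/400$, except with probability $2e^{-cK/H}$ for an absolute $c>0$. A union bound over 15 pairs and $T$ iterations proves (b). ∎

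### B. Proof of Theorem 4

**Instance.** There are two chains, each of which conducts a vote with $n$ ballots. A chain state is $(i,k,c)$, where $i\in\{1,2\}$ and $0\le c\le k<n$. At $o$, action $i\in\{1,2\}$, called exit $i$, leads to $(i,0,0)$.

In a chain state, action $a$ casts the ballot $y=\mathbf 1\{a=1\}$. With probability $1/n$, independently of everything else, the vote restarts: the next state is $(1,0,0)$ if $y=1$ and $(2,0,0)$ if $y=0$. Otherwise, if $k<n-1$, the next state is $(i,k+1,c+y)$.

If $k=n-1$ and there is no restart, the vote is complete. It *passes* if $c+y>n/2$ and is *rejected* otherwise. Chain 1 pays $1/5$ on rejection, chain 2 pays $1/5$ on passage, and the other outcomes pay $0$.

Indicator features have dimension $3(n(n+1)+3)\le H^2$. They represent every table with entries in $[0,H]$ with norm at most $H^2$.

**Critic.** Let $M_t$ be the same MDP, except that every completed vote is declared rejected if $t$ is even and passed if $t$ is odd. Let $\hat Q^t$ be the action-value function of $\pi^t$ in $M_t$.

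Suppose $\pi^t$ uses one action distribution at all chain states, with probability $p_t$ on action $1$. Then values in $M_t$ do not depend on $c$. Couple trajectories from $(1,0,0)$ and $(2,0,0)$ with the same ballots and restarts. They merge unless the first $n$ steps contain no restart. Consequently, for every chain state $x$,

$$\hat Q^t(o,1)-\hat Q^t(o,2)=(-1)^t\Delta,\qquad \hat Q^t(x,1)-\hat Q^t(x,a)=(-1)^t\frac\Delta n\quad(a\ne1),\tag{8}$$

where $\Delta=\gamma^{n+1}(1-1/n)^nH/5\ge H/40$. In particular, $\Delta\ge15$ and $\alpha\Delta\ge nL$. By (8), the chain states continue to share one action distribution.

**Dynamics.** Write $z_a^t=z^t(o,a)$. We prove by induction that

$$\begin{aligned}t\text{ even:}&\quad p_t\le1/3,\quad z_2^t\ge\max\{z_0^t,z_1^t\},\\ t\text{ odd:}&\quad p_t\ge2/3,\quad z_1^t\ge\max\{z_0^t,z_2^t\}+L.\end{aligned}\tag{9}$$

We first record what (9) implies. By Lemma 2(i), an action whose $z$-value trails another by at least $L$ has probability at most $1/6$. In both cases of (9), $\pi^t(0|o)\le1/2$, so the expected number of self-loops is at most one. Hence $V^t(o)\le1+H/5\le H/3$.

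Given that the policy leaves $o$, it takes the exit with smaller $\hat Q^t$ with some probability $w_t$. By (9), $w_t\ge1/2$ for even $t$ and $w_t\ge4/5$ for odd $t$. Since

$$\hat Q^t(o,0)\le2+\max_{i\in\{1,2\}}\hat Q^t(o,i)-w_t\Delta,$$

we obtain these lower bounds:

| | $\hat Q^t(o,1)-\hat Q^t(o,0)$ | $\hat Q^t(o,2)-\hat Q^t(o,0)$ |
|---|---|---|
| $t$ even | $\Delta/2-2$ | $-\Delta/2-2$ |
| $t$ odd | $-\Delta/5-2$ | $4\Delta/5-2$ |

Claim (9) holds at $t=0$. Assume it holds before time $t$. By (5), the sum $S_t=\sum_{j<t}(-1)^j\beta_j$ is at most $0$ for even $t$ and at least $\alpha$ for odd $t$. By (8),

$$\psi'(p_t)-\psi'\big((1-p_t)/2\big)=S_t\Delta/n,\qquad z_1^t-z_2^t=S_t\Delta .$$

This gives the bounds on $p_t$ and the comparisons between the exits.

It remains to compare with action $0$. In each column of the table, the entries sum to $3\Delta/10-4\ge0$. By (5), a negative entry followed by a positive one therefore makes a nonnegative weighted contribution. For even $t$, pairing the steps $(0,1),(2,3),\dots$ gives $z_2^t\ge z_0^t$. For odd $t$, pairing $(1,2),(3,4),\dots$ gives $z_1^t-z_0^t\ge\alpha(\Delta/2-2)\ge L$. This proves (9), so the run fails.

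**Error.** Couple the true MDP with $M_t$. Then $|\hat Q^t(s,a)-Q^t(s,a)|$ is at most $H$ times the probability, starting from $(s,a)$, of completing a vote whose outcome differs from the declared one.

Consider a trajectory from $o$ that follows $\pi^t$, except for one uniform action at an independent geometric time. The pair at that time has law $\nu^t$. Thus the loss is at most $H^2$ times the probability that this trajectory's completed vote disagrees with the declaration.

Condition on the geometric time, the time of leaving $o$, and the restart times. The $n$ ballots of the completed vote are independent, and all but at most one are Bernoulli$(p_t)$. By (9), disagreement requires a one-sided binomial deviation of at least $n/6-1$. Hoeffding's inequality bounds its probability by $\exp(-2(n/6-1)^2/n)\le2e^{-n/18}$. ∎

### C. Proof of Theorem 5

Let $\bar\pi^t$ be the policy sequence in the table of Appendix A, and let $\delta=e^{-\alpha H/60}\le1/48$. The two actions other than $j$ at $u_j$ will always have equal probability. Let $y_j^t$ be the log-odds of action $j$ against either of them.

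Set $\hat Q^t=Q^{\bar\pi^t}$, with one exception. For $t\ge1$, at the state $u_j$ that $\bar\pi^t$ does not visit, set

$$\hat Q^t(u_j,j)=0,\qquad\hat Q^t(u_j,a)=y_j^t/\beta_t+v/2\quad(a\neq j).$$

This resets $y_j^{t+1}$ to $-\beta_tv/2$. We show by induction that $V^t(o)\le H/3$, so (5) is available at each step. At $t=0$ this holds and the critic is exact.

At $u_1$ and $u_2$, a step without a reset adds $\beta_tv$ and $3\beta_tv$, respectively. Resets occur at times $2,4,\dots$ for $u_1$ and $1,3,\dots$ for $u_2$. Therefore, for $t\ge1$, we have $y_j^t\ge\alpha v/2$ when $\bar\pi^t$ plays $j$ at $u_j$, and $y_j^t\le-\alpha v/2$ otherwise. At each reset, $0\le y_j^t\le3\beta_tv$. So the critic lies in $[0,H]$ and is representable.

At $o$, the increments of $z^t(o,1)-z^t(o,2)$ are $\beta_t\gamma v$ times $1/3,-1,2,-2,2,\dots$. By (5), for $t\ge1$ the exit chosen by $\bar\pi^t$ leads the other by at least $\alpha\gamma v/3$. The quantity $\frac12(z^t(o,1)+z^t(o,2))-z^t(o,0)$ is at least $-3\alpha/2$ at $t=1$ by (7), and it increases afterwards. So the chosen exit leads action $0$ by at least $\alpha(\gamma v/6-3/2)\ge\alpha H/60$.

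Thus, at each of $o,u_1,u_2$, the actions whose effect differs from that of $\bar\pi^t$ have total probability at most $2\delta$. A trajectory of $\bar\pi^t$ makes at most two such decisions. By coupling, the values and action values of $\pi^t$ and $\bar\pi^t$ differ by at most $4\delta H$. Hence $V^t(o)\le H/4+4\delta H\le H/3$, which completes the induction.

The exceptional state has mass at most $2\delta$ under $d_\rho^t$. The loss is therefore at most $16\delta^2H^2+2\delta H^2\le3\delta H^2$. ∎

### D. Proof of Lemma 7

At each state, Pinsker's inequality gives

$$\alpha I=\mathrm{KL}(\pi'\|\pi)+\mathrm{KL}(\pi\|\pi')\ge\|\pi'-\pi\|_1^2 .$$

Therefore

$$\langle Q^\pi,\pi'-\pi\rangle\ge I-\zeta\sqrt{\alpha I}\ge I/2-\alpha\zeta^2/2.\tag{10}$$

Let $\mathbb E'$ denote expectation over trajectories of $\pi'$ from $\mu$. Set $C=e^{1+4\alpha B}$ and

$$Y_k=\prod_{j<k}\frac{\pi'(a_j|s_j)}{\pi(a_j|s_j)},\qquad \tau=\inf\{k:Y_k>C\},\qquad X=\mathbb E'\sum_{k<\tau}\gamma^kI(s_k).$$

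Since $\tau\ge1$, we have $X\ge\mathbb E_\mu[I]$. Iterate the identity

$$(V^{\pi'}-V^\pi)(s)=\langle Q^\pi,\pi'-\pi\rangle(s)+\gamma\,\mathbb E'\big[(V^{\pi'}-V^\pi)(s_1)\,\big|\,s_0=s\big]$$

up to time $\tau$, with $\gamma^\infty=0$. By (10),

$$V^{\pi'}(\mu)-V^\pi(\mu)\ge\frac X2-\frac\alpha2\,\mathbb E'\sum_{k<\tau}\gamma^k\zeta(s_k)^2-B\,\mathbb E'[\gamma^\tau].\tag{11}$$

On $\{k<\tau\}$ we have $Y_k\le C$. Changing measure to $\pi$ bounds the expected sum in (11) by $CH\,\mathbb E_{d_\mu^\pi}[\zeta^2]$.

For the last term, let $F(x)=\log x+1/x-1\ge0$. The process $1/Y_k$ is a martingale under $\pi'$. Given the history through $s_k$, the expected increment of $F(Y_k)$ is therefore $\mathrm{KL}(\pi'\|\pi)(s_k)\le\alpha I(s_k)$. Since $F\ge0$ and $F(Y_0)=0$, summation gives

$$\mathbb E'\big[\gamma^{\tau\wedge N}F(Y_{\tau\wedge N})\big]\le\alpha X\quad\text{for every }N.$$

When $\tau<\infty$, $F(Y_\tau)\ge\log C-1=4\alpha B$. Letting $N\to\infty$ yields $B\,\mathbb E'[\gamma^\tau]\le X/4$. Substitution in (11) proves the lemma. ∎

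### E. Proofs of Theorems 8 and 9

Define $I^t\ge0$ and $\zeta^t$ as in Lemma 7, for the policies $\pi^t,\pi^{t+1}$, the critic $\hat Q_L^t$, and the reward $r+\lambda^tg$. Assumption 3 and Minkowski's inequality give

$$\mathbb E\,\mathbb E_{d_\rho^t}[(\zeta^t)^2]\le\sigma^2:=(1+\bar\lambda)^2|A|\epsilon .$$

Note that $\mathcal E^2=H^3\kappa^\star\sigma^2$. From $d^\star\le\kappa^\star\rho$ we also have

$$d^\star\le\kappa^\star H\,d_\rho^t,\qquad d_{d^\star}^t\le\kappa^\star d_\rho^t.\tag{12}$$

**A common reduction.** Let $U_t=(V_r^{t+1}-V_r^t)(d^\star)+\lambda^t(V_g^{t+1}-V_g^t)(d^\star)$. Suppose that $\epsilon\le1$ and that, for all $t$,

$$\mathbb E\,\mathbb E_{d^\star}[I^t]\le4\,\mathbb E[U_t]+Z.\tag{13}$$

For $\theta\in[0,1]$, let $D_\theta=\sup_pD((1-\theta)p+\theta\,\mathrm{Unif}_A,\mathrm{Unif}_A)$, which is finite for $\theta>0$. We show that (4) holds with $R$ replaced by

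$$R'=\frac{HD_\theta}{\alpha T}+\theta HB+\frac{9H^2}{\sqrt T}+3\mathcal E+HZ .$$

Optimality in (2) gives the three-point inequality

$$\alpha\langle\hat Q_L^t,p-\pi^{t+1}\rangle\le D(p,\pi^t)-D(p,\pi^{t+1}).$$

Apply it with $p=(1-\theta)\pi^\star+\theta\,\mathrm{Unif}_A$. The performance difference identity [2] states that $V^{\pi'}(\mu)-V^\pi(\mu)=H\,\mathbb E_{d_\mu^{\pi'}}\langle Q^\pi,\pi'-\pi\rangle$. Together with $V_g^\star(\rho)\ge b$, these give

$$\mathrm{Gap}_T+\frac1T\sum_t\lambda^t(b-V_g^t(\rho))\le\frac{HD_\theta}{\alpha T}+\theta HB+\frac HT\sum_t\mathbb E_{d^\star}[I^t+2\zeta^t].\tag{14}$$

By (12), the $\zeta^t$ terms contribute at most $2\mathcal E$ in expectation. Since $\lambda^0=0$,

$$\sum_{t<T}\lambda^t(V_g^{t+1}-V_g^t)=\sum_{t=1}^{T-1}(\lambda^t-\lambda^{t-1})(V_g^T-V_g^t).$$

Moreover, $\mathbb E(\hat V_g^t(\rho)-b)^2\le4H^2$. Hence $\mathbb E\sum_tU_t\le H+2\eta TH^2$. By (13), the $I^t$ terms contribute at most $8H^2/\sqrt T+HZ$.

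Nonexpansiveness of the projection in (3) gives, pathwise for every $\lambda\in[0,\bar\lambda]$,

$$\frac1T\sum_t(\hat V_g^t(\rho)-b)(\lambda^t-\lambda)\le\frac{\lambda^2}{2\eta T}+\frac\eta{2T}\sum_t(\hat V_g^t(\rho)-b)^2 .$$

The last term has expectation at most $H/\sqrt T$. Replacing $\hat V_g^t$ by $V_g^t$ on the left costs at most $\bar\lambda\sqrt\epsilon\le\mathcal E$ in expectation. Add the result to (14).

The choice $\lambda=0$ gives $\mathbb E[\mathrm{Gap}_T]\le R'$. The choice $\lambda=\bar\lambda\mathbf 1\{\mathrm{Vio}_T>0\}$ gives

$$\mathbb E[\mathrm{Gap}_T+\bar\lambda\,\mathrm{Vio}_T]\le R'+\bar\lambda^2/(2\eta T).$$

By Lemma 1, $\mathrm{Gap}_T\ge-(\bar\lambda/2)\mathrm{Vio}_T$, and the violation bound follows.

**Theorem 8.** Lemma 7 with $\mu=d^\star$, together with (12), gives (13) with $Z=2\alpha He^{1+4\alpha B}\kappa^\star\sigma^2$. Take $\theta=0$, for which $D_0=\log|A|$. Then $R'\le R$. ∎

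**Theorem 9.** Let $G=(1+\bar\lambda)W$, so that $|\hat Q_L^t|\le G$ and $\zeta^t\le2G$. At each state, some action does not gain probability in step $t$. Lemma 2(i) therefore gives

$$\psi'(\pi^{t+1}(a|s))-\psi'(\pi^t(a|s))\le2\alpha G\quad\text{for all }a.$$

Fix $\delta\in(0,1)$. By steepness, there is $m\in(0,\delta)$ with $\psi'(m)=\psi'(\delta)-2\alpha G$. Any action with $\pi^{t+1}(a|s)\ge\delta$ then has $\pi^t(a|s)\ge m$.

A path of at most $N$ such actions is at most $m^{-N}$ times as likely under $\pi^{t+1}$ as under $\pi^t$. The probability that $\pi^{t+1}$ uses any other action within $N$ steps is at most $N|A|\delta$. By (12),

$$\mathbb E\,\mathbb E_{d_{d^\star}^{t+1}}[\zeta^t]\le\omega:=m^{-N}\kappa^\star\sigma+2G(\gamma^N+N|A|\delta).$$

The performance difference identity and $Hd_{d^\star}^{t+1}\ge d^\star$ give

$$0\le\mathbb E_{d^\star}[I^t]\le U_t+2H\,\mathbb E_{d_{d^\star}^{t+1}}[\zeta^t].$$

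So (13) holds with $Z=8H\omega$. Letting $T\to\infty$ and then $\theta\to0$ bounds both floors by $3\mathcal E+8H^2\omega$. This is arbitrarily small if we choose $N$ large, then $\delta$ small, and then $\epsilon$ small. ∎

### F. Proof of Proposition 10

Let $\delta=\sqrt{2^\ell H|A|\epsilon/3}$, with $\epsilon$ small enough that $\delta\le\min\{1/2,4\xi/H\}$. The states are a chain $x_0,\dots,x_\ell$ and two absorbing states $y,z$. Set $\rho(x_j)=2^{-j}/8$ and $\rho(y)=1/2$, and put the remaining mass on $z$. Then $\kappa\le2^{\ell+3}$. Use indicator features and $b=H/2$.

Action $0$ moves $x_j$ to $x_{\min\{j+1,\ell\}}$, and the other actions move it to $z$. At $y$, action $0$ has $(r,g)=(1,\frac12-2\xi/H)$ and the others have $(0,\frac12+2\xi/H)$. Elsewhere $(r,g)=(0,\frac12)$, except that $g(x_\ell,0)=\frac12+\delta$.

Let $J^\pi$ be the expected discounted total of this bonus $\delta$, and let $p=\pi(0|y)$. Then

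$$V_r^\pi(\rho)=Hp/2,\qquad V_g^\pi(\rho)-b=\xi(1-2p)+J^\pi .$$

Taking $p=0$ verifies Assumption 1. Always playing $0$ on the chain gives a bonus $\bar J$ with $\delta H/16\le\bar J\le\delta H/4\le\xi$. With that bonus, $p=(1+\bar J/\xi)/2$ is feasible. Hence every $\pi$ satisfies

$$\frac{4\xi}H\big(V_r^\star(\rho)-V_r^\pi(\rho)\big)+b-V_g^\pi(\rho)\ge\bar J-J^\pi.\tag{15}$$

Let $\hat Q_g^t=H/2$ on the chain, and let all other critic values be exact. The policy then stays uniform on the chain. The expected number of visits to $x_j$ is at most $\frac32\sum_{i\le j}2^{-i}3^{i-j}/8\le2^{-j}$.

The critic errs only at the pairs $(x_j,0)$, by at most $\frac32\delta\,3^{j-\ell}$. Its loss is thus at most

$$\sum_{j\le\ell}\frac{2^{-j}}{H|A|}\cdot\frac94\delta^2\,9^{j-\ell}\le\frac{3\delta^2}{2^\ell H|A|}=\epsilon .$$

Finally, $J^{\pi^t}\le\delta/3$, so the right side of (15) is at least $\delta H/32$ at every iteration. Averaging over $t$ proves the claim. ∎
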